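# Sharp Decay Rates for Boundary Stabilization of Stop-and-go Traffic with Uncertain Wave Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operator controllers for the Aw-Rascle-Zhang (ARZ) traffic model compute a boundary feedback from one input, the speed $\lambda_2$ of congestion waves. This paper determines how much that input is worth. Suppose a road of length $L$ carries $N\ge3$ detectors and $\lambda_2$ is known up to a relative error $\delta$. For the linearized model, the best decay rate that a linear time-invariant controller of any order can guarantee is of order $(\lambda_2/L)\,N\log(2/\delta)$. We prove both the limitation and a matching construction. The limitation applies to every learned gain implemented on $N$ detectors, however well it is trained. We then show that, with enough detectors, the input can be dropped altogether. For general $2\times2$ hyperbolic plants, including unstable ones, one fixed finite-dimensional linear controller attains any prescribed decay rate on any compact interval of speeds, without adaptation. For the ARZ model with uncertain pressure, this cannot be strengthened to finite-time convergence.

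## 1 Introduction

Congested freeways carry waves of braking and acceleration that travel against the traffic, and a speed limit at the downstream end is one way to damp them. The ARZ model (Aw and Rascle, 2000; Zhang, 2002) describes these waves by two hyperbolic PDEs. Yu and Krstic (2019) stabilized its linearization in finite time by backstepping. Following Bhan et al. (2023), Zhang, Zhong and Yu (2023) trained neural operators that map the wave speed $\lambda_2$ to the backstepping kernels or to the control signal. They proved exponential and practical stability, respectively. Later work treats ramp metering (Zhang, Zhong and Yu, 2024), general $2\times2$ systems (Wang et al., 2023) and gain scheduling (Zhang et al., 2026). Vazquez and Krstic (2024) showed that a sufficiently accurate gain yields any decay rate.

In these designs the operator is given the plant's speed. In practice $\lambda_2$ is a slope of the fundamental diagram and is known only roughly, and the state is read at finitely many points. Auriol and Di Meglio (2020) showed that backstepping tolerates small errors in the speeds. For large errors, the closest theory concerns uncertain delays. An unstable plant observed only at its output has a finite delay margin under linear time-invariant (LTI) control (Middleton and Miller, 2007; Ringh et al., 2018). Arbitrary uncertainty has been handled by periodic control (Miller and Davison, 2005), and by adaptation with a measured transport state (Bresch-Pietri and Krstic, 2009).

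**Contributions.** We find, up to constants, the best decay rate of LTI control for the plant of Zhang, Zhong and Yu (2023), as a function of the number of detectors and the uncertainty in $\lambda_2$ (Theorem 4). The rate is proportional to the number of detectors times the number of known bits of $\lambda_2$ (Corollary 5). For general couplings, we show that the map from $\lambda_2$ to the controller can be taken constant (Theorem 7), and that exponential decay is in general the limit (Proposition 8). To our knowledge, this is the first such rate law, and the first LTI design for coupled hyperbolic systems that tolerates arbitrarily large uncertainty in a transport speed.

## 2 Background for ARZ control with point detectors

The ARZ model with pressure $P$, fundamental diagram $V$ and relaxation time $\tau$ is
$$\partial_t\rho+\partial_x(\rho v)=0,\qquad (\partial_t+v\partial_x)(v+P(\rho))=\frac{V(\rho)-v}{\tau},\qquad x\in[0,L].$$
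The inflow is constant and the outlet speed is controlled. We linearize at a congested equilibrium $(\rho^\star,v^\star)$, put $p=(\rho-\rho^\star)/\rho^\star$, and from now on write $v$ for the speed deviation:
$$\begin{aligned}&p_t+\lambda_1p_x+v_x=0,&&v_t-\lambda_2v_x=-(v+\Gamma p)/\tau,\\&\lambda_1p(0,t)+v(0,t)=0,&&v(L,t)=U(t).\end{aligned}\tag{1}$$
Here $\lambda_1=v^\star$, $\lambda_2=\rho^\star P'(\rho^\star)-v^\star$ and $\Gamma=-\rho^\star V'(\rho^\star)$ are positive.

Zhang, Zhong and Yu (2023) take $P'=-V'$, that is, $\Gamma=\lambda_1+\lambda_2$. In that case (1) gives
$$\beta:=v-\frac1\tau\int_0^xp\,d\xi\quad\Longrightarrow\quad\beta_t=\lambda_2\beta_x.\tag{2}$$
In their variable $\tilde w=e^{x/(\tau\lambda_1)}(v+\Gamma p)$, this is the backstepping transformation with $K^w=e^{-\xi/(\tau\lambda_1)}/(\tau\Gamma)$ and $K^v=-1/(\tau\Gamma)$. We claim no priority for this elementary identity. It shows that $U=\tau^{-1}\int_0^Lp$ gives finite-time convergence for every $\lambda_2$. For this plant, $\lambda_2$ therefore matters only when measurements are limited.

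System (1) is a special case of
$$\begin{aligned}&p_t+\lambda_1p_x+\sigma v_x=c_1(x)v,&&v_t-\lambda_2v_x=c_0(x)v+c_2(x)p,\\&p(0,t)=q\,v(0,t),&&v(L,t)=U(t),\end{aligned}\tag{3}$$
with real $\sigma,q$ and real $c_i\in C^2[0,L]$. Throughout, $\mu=1/\lambda_2$ and $\mu_1=1/\lambda_1$. We consider two families of plants.

- **Family A** is (1) with $\Gamma=\lambda_1+\lambda_2$ and $(\lambda_1,\lambda_2)$ in a compact subset of $(0,\infty)^2$.
- **Family B** is (3) with $\lambda_2$ in a compact interval of $(0,\infty)$, all other data fixed, and $s_0:=c_0-\sigma\mu_1c_2$ constant in $x$.

Family B contains the standard $2\times2$ system ($\sigma=c_0=0$, with $c_1,c_2,q$ arbitrary). It also contains (1) with a known fundamental diagram and an uncertain pressure. This includes the regime $\Gamma>\lambda_1+\lambda_2$, in which waves grow as they travel upstream.

**Definition 1.** An *$N$-detector controller* consists of points $x_1,\dots,x_N\in[0,L)$ and a real linear system of any order $n_c\ge0$,
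$$\dot z=A_cz+B_cy,\qquad U=C_cz+D_cy,\qquad y(t)=\big(p(x_j,t),v(x_j,t)\big)_{j=1}^N.$$
It *achieves rate $\nu$* on a family if there is an $M$ such that all closed-loop solutions, for all plants in the family, satisfy
$$\|(p,v)(t)\|_{L^2}+|z(t)|\le Me^{-\nu t}\big(\|(p,v)(0)\|_{L^2}+|z(0)|\big).$$

A learned gain, evaluated at an estimate of $\lambda_2$ and integrated by a quadrature on these points, has $n_c=0$. The PI controller used for comparison by Zhang, Zhong and Yu (2023) has $N=n_c=1$.

## 3 Realizing control laws with finitely many detectors

This section reduces control design to finding a function without zeros. Fix $\nu>0$ and let $\Pi=\{\operatorname{Re}s\ge-\nu\}$. Let $\Phi=(\hat p,\hat v)(x,s)$ solve the PDEs in (3) with $\partial_t$ replaced by $s$ and with $\Phi(0,s)=(q,1)$. It is entire in $s$.

**Lemma 2.** *In either family, $e^{-s\mu x}\Phi(x,s)$ is uniformly bounded for $s\in\Pi$. As $|s|\to\infty$ in $\Pi$, uniformly over the family,*
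$$e^{-s\mu L}\hat v(L,s)\to d:=\exp\Big(-\mu\int_0^L\Big(c_0-\frac{\sigma c_2}{\lambda_1+\lambda_2}\Big)dx\Big).$$
*In Family A, moreover, $\|e^{-s\mu L}\Phi\|_{C^k}\le C_k(1+|s|)^k$ on $\Pi$ for every $k$.*

**Proof.** The variable $w=p+\sigma v/(\lambda_1+\lambda_2)$ diagonalizes the principal part of (3). The functions $(w_1,v_1)=e^{-s\mu x}(\hat w,\hat v)$ satisfy
$$w_1'=-s(\mu+\mu_1)w_1+O(|w_1|+|v_1|),\qquad v_1'=-\mu\Big(c_0-\frac{\sigma c_2}{\lambda_1+\lambda_2}\Big)v_1-\mu c_2w_1.$$
Gronwall's inequality bounds them on $\Pi$. The first equation and an integration by parts give $\int_0^Lfw_1=O(\|f\|_{C^1}/|s|)$. Solving the second equation then gives the limit. The last claim follows by differentiating the ODE, whose coefficients are constant in Family A. ∎

**Lemma 3.** *Let $\Lambda(s)$ be a bounded linear functional on $C^k([0,L];\mathbb C^2)$, independent of the plant. Assume that it is analytic near $\Pi$, real for real $s$, and satisfies $\|\Lambda(s)\|\le Ce^{C\sqrt{|s|}}$ on $\Pi$. Suppose that, uniformly over the family,*
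$$F(s):=e^{-s\mu L}\Lambda(s)\Phi(\cdot,s)$$
*is bounded on $\Pi$, has no zeros there, and satisfies $\operatorname{Re}F\ge c>0$ for large $|s|$.*

*(a) If $k=0$ and $\Lambda$ acts only on $v$, then some controller that reads only speeds achieves rate $\nu$.*

*(b) In Family A, suppose $\Lambda(s)$ is a combination of $v(0)$, of $v^{(i)}(L)$ for $i\le k$, and of $p^{(i)}(L)$ for $i\le k-1$. Then some $(k+1)$-detector controller achieves rate $\nu$.*

**Proof.** Put $F_0=e^{-s\mu L}\hat v(L,s)$ and $\tilde s=s+\nu+1$. We modify $F$ in three steps, keeping it bounded away from zero on $\Pi$, uniformly over the family.

*Filtering.* Low-pass filtering of hyperbolic feedback is a familiar device; see Michiels et al. (2026). With $\omega_1=1/(1+\eta\tilde s)$,
$$F_0+\omega_1(F-F_0)=F_0\,\frac{F/F_0+\eta\tilde s}{1+\eta\tilde s}.$$
By Lemma 2, outside a fixed disc $F/F_0$ is bounded, while $|F_0|$ and $\operatorname{Re}(F/F_0)$ are bounded below by a positive constant. Since $\operatorname{Re}\tilde s>0$, the expression is bounded away from zero there, uniformly in $\eta>0$. Inside the disc it tends uniformly to $F$ as $\eta\to0$. Fix a small $\eta$.

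The function $\omega=\omega_1\exp(-\eta'\tilde s^{3/4})$ tends to $\omega_1$ uniformly on $\Pi$ as $\eta'\to0$. Hence, for small $\eta'>0$, the function
$$F_0+e^{-s\mu L}G(s)\Phi,\qquad G(s)(p,v):=\omega(s)\big(\Lambda(s)(p,v)-v(L)\big),\tag{4}$$
is bounded away from zero.

*Rational approximation.* The function $\tilde s^{k+1}G$ tends to zero at infinity, and $s\mapsto1/\tilde s$ maps $\Pi\cup\{\infty\}$ onto a closed disc. By Fejér's theorem, $\tilde s^{k+1}G$ is a uniform limit of polynomials in $1/\tilde s$. Their coefficients are real functionals in the closed span of the values of $G$. By Lemma 2, we may thus replace $G$ in (4) by a finite sum $\sum_{j\ge0}\tilde s^{-k-1-j}\ell_j$.

*Point readings.* In case (a), replace each measure $\ell_j$ by an atomic one on a fine grid. In case (b), replace the derivatives by divided differences at $L-\epsilon,\dots,L-k\epsilon$, using also $v(L)$. The new functionals are uniformly bounded and converge pointwise on $C^k$, hence uniformly on compact sets. So (4) changes little for bounded $s$, and the spare factor $1/\tilde s$ controls large $s$.

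Now apply the law $U=-G(s)(p,v)$. It is strictly proper and has a realization whose only eigenvalue is $-\nu-1$. Substituting $v(L)=U$ puts it in the form of Definition 1, with $D_c=0$. In case (b) the detectors are at $0,L-\epsilon,\dots,L-k\epsilon$.

It remains to prove decay. Integration along characteristics bounds the readings in $L^2(0,t)$ by the initial data and $\|U\|_{L^2(0,t)}$. A contraction argument on a short time interval then gives a closed-loop $C_0$-semigroup. It is bounded by $M_0e^{\omega_0t}$, uniformly over the family.

Consider its resolvent equation, with right side $f$, in the strip $-\nu\le\operatorname{Re}s\le\omega_0+1$. The PDE part of a solution is $\alpha\Phi+\Psi$, where $\Psi$ solves the inhomogeneous ODE and vanishes at $0$. Gronwall's inequality in the variables $(w,v)$ gives $\|\Psi\|_\infty\le C\|f\|$. After eliminating $z$, the boundary condition at $L$ says that $\alpha e^{s\mu L}$ times (4) equals a term of size $O(\|f\|)$. So the resolvent exists and is uniformly bounded in the strip, and hence on $\Pi$.

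On a Hilbert space, a resolvent bound $R$ on $\Pi$ implies the semigroup bound $M_0(1+2M_0(\omega_0+\nu)R)e^{-\nu t}$. This is the Gearhart–Prüss theorem in the form of Helffer and Sjöstrand (2010, Proposition 2.1). ∎

## 4 Optimal decay rate under an uncertain wave speed

We now take $\Gamma=\lambda_1+\lambda_2$, fix $\lambda_1$, and let $\lambda_2$ range over $[\underline\lambda,\overline\lambda]$, where $0<\underline\lambda<\overline\lambda$. Put
$$h=\frac L{\underline\lambda},\qquad\delta=1-\frac{\underline\lambda}{\overline\lambda},\qquad B=\frac{\tau(\lambda_1+\underline\lambda)}L.$$
Let $\nu_N^\star$ be the supremum of the rates achieved on this family by $N$-detector controllers, over all detector positions and controller orders.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $N\ge3$,*
$$\frac1{48}\,N\log\frac2\delta\ \le\ h\,\nu_N^\star\ \le\ C\,N\log\frac2\delta+8\log^+B.\tag{5}$$
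*The right inequality also holds for $N=1,2$. The rate on the left can be achieved by one controller for all $\lambda_1$ in any given compact subset of $(0,\infty)$.*

The limitation combines a Poisson integral, as in the classical design trade-offs of Freudenberg and Looze (1985), with the Turán–Nazarov inequality (Nazarov, 1993; see Friedland and Yomdin, 2011, Theorem 1.1). That inequality states that for $f(t)=\sum_{j=1}^nb_je^{a_jt}$, an interval $J$, and a set $E\subset J$ of positive measure,
$$\sup_J|f|\le e^{|J|\max_j|\operatorname{Re}a_j|}\Big(\frac{C|J|}{|E|}\Big)^{n-1}\sup_E|f|,\tag{6}$$
with $C$ absolute. By letting exponents merge, it extends to polynomial coefficients, with $n$ counting multiplicities.

**Proof of the left inequality.** Put $u=s\mu L$ and $k=N-1$. By (2), $\hat v-\tau^{-1}\int_0^x\hat p=e^{s\mu x}$. Therefore
$$\hat v(0)=1,\qquad L^i\partial_x^{i-1}\big(\hat v'-\hat p/\tau\big)(L)=u^ie^u\quad(1\le i\le k).\tag{7}$$
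The functionals in (7) involve neither $\lambda_1$ nor $\lambda_2$.

Set $u_0=sh$ if $\delta\le1/2$, and $u_0=0$ otherwise. Then
$$|u-u_0|\le\vartheta|u|,\qquad\vartheta:=\min\{1,\delta/(1-\delta)\}\le2\delta.$$
Let $\pi_s$ be the polynomial of degree at most $k-1$ that interpolates $e^{-u}$ at the $k$ nodes $0,u_0,\dots,u_0$. By Newton's formula, its coefficients are entire in $s$ and grow at most polynomially on $\Pi$.

Let $b=2\nu h$ and $T(u)=(1+u/b)^k$. The polynomial $T-\pi_s$ vanishes at $u=0$. So (7) provides a functional $\Lambda$, of the type in Lemma 3(b), with
$$\Lambda(s)\Phi=\frac{1+(T(u)-\pi_s(u))e^u}{(1+s/2\nu)^k},\qquad F=\frac{T(u)+e^{-u}-\pi_s(u)}{(1+s/2\nu)^k}.$$

For $s\in\Pi$, the points $0,u_0,u$ have real part at least $-b/2$. Hence $T(u)\ne0$ and $|T(u)|\ge(|u|/b)^k$. The Hermite–Genocchi formula for the interpolation error gives
$$\frac{|e^{-u}-\pi_s(u)|}{|T(u)|}\le\frac{|u|\,|u-u_0|^{k-1}e^{b/2}}{k!\,|T(u)|}\le\frac{b^ke^{b/2}\vartheta^{k-1}}{k!}.$$
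Also $T(u)/(1+s/2\nu)^k\to(\underline\lambda/\lambda_2)^k>0$ as $|s|\to\infty$. Lemma 3(b) therefore gives the rate $\nu=b/(2h)$, for all $\lambda_1$ in a given compact set, whenever
$$b^ke^{b/2}\vartheta^{k-1}<k!.\tag{8}$$

Take $\ell=\log(2/\delta)$ and $b=k\ell/16$. Using $k!\ge(k/e)^k$, $\vartheta\le4e^{-\ell}$ and $k-1\ge k/2$, we get
$$\frac{b^ke^{b/2}\vartheta^{k-1}}{k!}\le\frac14\Big(\frac\ell4\,e^{1-\ell/4}\Big)^k\le\frac14.$$
Thus $h\nu=(N-1)\ell/32\ge N\ell/48$ is achieved. ∎

**Proof of the right inequality.** Fix an $N$-detector controller and $\nu>0$. Let $\hat y$ be the readings of $\Phi$, and define
$$\Delta(s,\mu)=\det\begin{pmatrix}sI-A_c&-B_c\hat y\\-C_c&\hat v(L,s)-D_c\hat y\end{pmatrix}.$$
Each zero $s$ of $\Delta(\cdot,\mu)$ gives a nonzero closed-loop solution proportional to $e^{st}$.

Write $\bar\mu=1/\underline\lambda$ and $\mu(t)=\bar\mu(1-t/8)$. Let $E$ be the set of $t\in[0,1]$ for which $\Delta(\cdot,\mu(t))$ has no zero in $\Pi$. Its complement is $\sigma$-compact, so $E$ is measurable. We prove that, if $|E|>0$, then
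$$X:=\nu h\le CN\log\frac2{|E|}+8\log^+B.\tag{9}$$
This implies the claim: if the controller achieves a rate larger than $\nu$, then $|E|\ge\min(1,8\delta)\ge\delta$. Put $n=2N+3$. We may assume $X\ge8n$.

*Step 1: dependence on the speed.* Let $\kappa=\mu+\mu_1$ and $g=\mu_1/\tau$. Substitution in (1) verifies that
$$\hat v=\frac{s\kappa\,e^{s\mu x}+g\,e^{-(s\mu_1+g)x}}{s\kappa+g},\qquad\hat p=-\mu_1\frac{s\mu\,e^{s\mu x}+(s\mu_1+g)e^{-(s\mu_1+g)x}}{s\kappa+g}.\tag{10}$$
With $x_0=L$, it follows that
$$H(s,\mu):=(s\kappa+g)\Delta(s,\mu)=\gamma(s)+s\sum_{j=0}^N\big(\alpha_j(s)+\mu\tilde\alpha_j(s)\big)e^{s\mu x_j}.\tag{11}$$
Here $\alpha_j,\tilde\alpha_j$ are polynomials, and $\gamma$ is entire with polynomial growth on $\Pi$. None of them depends on $\mu$. In particular $H(0,\mu)=\gamma(0)$, which is nonzero because $E$ is nonempty.

The polynomial $\xi\prod_{j=0}^N(\xi-x_j/L)^2$ is monic of degree $n$. By Chebyshev's theorem, it is at least $16^{-n}$ at some $\xi_*\in[1/4,1/2]$. Let $H_-$ be the right side of (11) with the terms $x_j>\xi_*L$ removed. The removed terms carry a factor $s$, so
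$$H_-(0,\bar\mu)=\gamma(0).\tag{12}$$

*Step 2: $H_-$ cannot be much larger than $H$.* Fix $s$ with $\operatorname{Re}s=-\nu$. Put
$$f(t)=H(s,\mu(t)),\qquad S=\sup_{[0,1]}|f|,\qquad A=|s|h/8\ge X/8\ge n.$$
The function $f$ is an exponential polynomial annihilated by $\chi(d/dt)$, where
$$\chi(\zeta)=\zeta\prod_{j=0}^N(\zeta-a_j)^2,\qquad a_j=-s\bar\mu x_j/8.$$
The exponents satisfy $|a_j|=Ax_j/L$ and $|\operatorname{Re}a_j|\le X/8$. Applying (6) to $[0,1]\subset[0,t]$ when $t\ge 1$, we obtain $|f(t)|\le C^nSe^{2At}$ for all $t\ge0$.

The Laplace transform of $f$ is $R/\chi$, where $R$ is a polynomial of degree less than $n$. On $[3A,4A]$ the transform is at most $C^nS/A$, so $|R|\le C^nSA^{n-1}$ there. The Bernstein–Walsh inequality extends this bound to $|\zeta|\le A$, with a larger absolute $C$.

On the circle $|\zeta|=A\xi_*$ we have $|\chi|\ge(A/16)^n$. The residues inside this circle sum to the value at $t=0$ of the retained terms. Hence
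$$|H_-(s,\bar\mu)|=\Big|\frac1{2\pi i}\oint_{|\zeta|=A\xi_*}\frac R\chi\,d\zeta\Big|\le C^nS.$$

Next apply (6) with $J=[0,1]$ to the subset of $E$ of measure $r|E|$ on which $|f|$ is smallest. It shows that the $r$-quantile of $|f|$ on $E$ is at least $Se^{-X/8}(r|E|/C)^{n-1}$. Integrating the logarithm over $r\in(0,1)$ and combining the two bounds gives
$$\log|H_-(s,\bar\mu)|\le\frac1{|E|}\int_E\log|H(s,\mu(t))|\,dt+\frac X8+n\log\frac C{|E|}.\tag{13}$$
The constant does not depend on $\operatorname{Im}s$, on the detector positions, or on $n_c$.

*Step 3: causality.* Let
$$\mathcal P[\phi]=\frac1\pi\int_{\mathbb R}\phi(-\nu+i\omega)\frac{\nu\,d\omega}{\nu^2+\omega^2}$$
be the Poisson integral of $\Pi$ at $s=0$. The function $e^{-s\xi_*h}H_-(s,\bar\mu)$ is analytic with polynomial growth on $\Pi$. By (12) and subharmonicity,
$$\log|\gamma(0)|\le\mathcal P\big[\log|H_-(\cdot,\bar\mu)|\big]+X/2.\tag{14}$$

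Now let $\mu=\mu(t)$ with $t\in E$. The function $e^{-s\mu L}\Delta/(s+2\nu)^{n_c}$ is bounded, analytic and without zeros on the closed half-plane $\Pi$. Its inner factor can therefore only be an exponential. By Lemma 2, in which $d=1$, and because $x_1,\dots,x_N<L$, the function tends to $1$ along the positive real axis. So it is outer, and
$$\log|\Delta(0,\mu)|=\mathcal P\big[\log|\Delta(\cdot,\mu)|\big]+\nu\mu L,\qquad\nu\mu L\ge7X/8.$$
Moreover,
$$\mathcal P\big[\log|s\kappa+g|\big]=\log\big(\nu\kappa+|g-\nu\kappa|\big)\le\log g+\log(1+2BX).$$
Since $\gamma(0)=g\Delta(0,\mu)$, these two relations give
$$\mathcal P\big[\log|H(\cdot,\mu)|\big]\le\log|\gamma(0)|-7X/8+\log(1+2BX).\tag{15}$$

Apply $\mathcal P$ to (13). The two integrals may be exchanged because $\log^+|H|=O(\log(2+|s|))$ on the line. Inserting (14) and (15) yields
$$\frac X4\le n\log\frac C{|E|}+\log(1+2BX).$$
Finally $\log(1+2BX)\le\log^+B+X/8+2$, and (9) follows. ∎

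Because (9) holds for arbitrary measurable sets, it limits every operator that receives only finitely many bits of $\lambda_2$.

**Corollary 5.** *Let $N\ge3$. Consider maps from $\lambda_2\in[\underline\lambda,2\underline\lambda]$ to $N$-detector controllers that take at most $K$ values. The supremum $\nu$ of the rates that such a map can guarantee for all $\lambda_2$ satisfies*
$$\tfrac1{48}N\log(2K)\le h\nu\le CN\log(2K)+8\log^+B.$$

**Proof.** For the left inequality, divide the range of $\mu$ into $K$ equal intervals and apply Theorem 4 to each, with $\delta\le1/K$. For the right inequality, take any rate below one that the map guarantees. The corresponding sets $E$ of its $K$ controllers cover $[0,1]$, so one has measure at least $1/K$. Now apply (9). ∎

## 5 One control law for all wave speeds

The construction in Section 4 used the identity (2), which general plants do not have. We replace it by a backstepping transformation in which $s$ is frozen and the unknown speed acts as the spectral parameter. The resulting kernel does not depend on $\lambda_2$, but it may be singular at two frequencies. For Family B, put
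$$q_0=q+\sigma\mu_1,\qquad s_1=s_0+c_2(0)q_0.$$

**Lemma 6.** *In Family B there are functionals $\Lambda_x(s)$ on $C[0,L]$, for $0\le x\le L$, that do not depend on $\lambda_2$ and satisfy*
$$\Lambda_x(s)\,\hat v(\cdot,s)=e^{\mu(s-s_0)x}.\tag{16}$$
*They are analytic in $s\notin\{s_0,s_1\}$ and real for real $s$. For large $s\in\Pi$ they satisfy $\|\Lambda_x(s)\|\le Ce^{C\sqrt{|s|}}$. Also $\Lambda_0v=v(0)$.*

**Proof.** Let $W=e^{s\mu_1x}\hat v$ and $Q=e^{s\mu_1x}(\hat p+\sigma\mu_1\hat v)$. Then (3) becomes
$$Q'=a_1W,\qquad Q(0)=q_0W(0),\qquad W'=s\mu_1W+\mu\big((s-s_0)W-c_2Q\big),$$
where $a_1=\mu_1(c_1+\sigma\mu_1s)$. Define
$$Y=W-\frac{c_2Q}{s-s_0},\quad\zeta=s\mu_1+\mu(s-s_0),\quad a_2=\frac{c_2a_1}{s-s_0},\quad a_3=\frac{s\mu_1c_2-c_2'-c_2a_2}{s-s_0}.$$
Differentiation gives
$$Y'=(\zeta-a_2)Y+a_3Q,\qquad Q'=a_1Y+a_2Q,\qquad Y(0)=y_0:=\frac{s-s_1}{s-s_0}.$$
The speed $\lambda_2$ now enters only through $\zeta$. With $J=\exp\int_0^xa_2$ and $Z=JY/y_0$, eliminating $Q$ gives
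$$Z'=\zeta Z+f_0(x)+\int_0^xf_1(x,\xi)Z(\xi)\,d\xi,\qquad Z(0)=1,$$
where
$$f_0=\frac{q_0a_3J^2}{y_0},\qquad f_1(x,\xi)=\frac{a_3(x)J(x)^2a_1(\xi)}{J(\xi)^2}.$$
For large $|s|$ we have $f_0=O(1)$ and $f_1=O(|s|)$.

We use the kernel equations of Krstic and Smyshlyaev (2008) on $0\le\xi\le x\le L$:
$$l_x+l_\xi=f_1(x,\xi)-\int_\xi^xl(x,\eta)f_1(\eta,\xi)\,d\eta,\qquad l(x,0)=f_0(x)-\int_0^xl(x,\eta)f_0(\eta)\,d\eta.$$
Integrating along the lines $x-\xi=\text{const}$ turns them into an affine fixed-point equation. In the norm $\sup e^{-r(2x-\xi)}|l|$, its linear part has norm at most $\|f_0\|_\infty/r+\|f_1\|_\infty/r^2$. This is at most $1/2$ for $r=1+4\|f_0\|_\infty+2\|f_1\|_\infty^{1/2}$. So there is a unique solution, and
$$|l|\le2\big(\|f_0\|_\infty+L\|f_1\|_\infty\big)e^{2rL}\le Ce^{C\sqrt{|s|}}\quad\text{for large }|s|.$$
It is $C^1$ because $f_0,f_1$ are. It is analytic in $s\notin\{s_0,s_1\}$ because the iteration converges locally uniformly.

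An integration by parts shows that $Z-\int_0^xlZ\,d\xi$ solves $\beta'=\zeta\beta$ with $\beta(0)=1$. It therefore equals $e^{\zeta x}$. Define
$$\Lambda_x(s)\hat v=e^{-s\mu_1x}\Big(Z(x)-\int_0^xl(x,\xi)Z(\xi)\,d\xi\Big),$$
where $Z$ is computed from $\hat v$ alone through $Q=q_0W(0)+\int_0^xa_1W$. This formula defines a functional on all of $C[0,L]$ that does not involve $\lambda_2$, and it satisfies (16). The exponential weights appear only as $e^{-s\mu_1(x-\xi)}$ with $\xi\le x$, and these are bounded on $\Pi$. ∎

**Theorem 7.** *For every Family B and every $\nu>0$, a single finite-dimensional LTI controller, reading $v$ at finitely many points, achieves rate $\nu$ for all $\lambda_2$ in the interval.*

The functional $\Lambda_L$ cannot be used directly, because it may have an essential singularity in $\Pi$. We move the measurement to the inlet near the singular frequencies, in many short steps. Splitting a long delay into short ones is an idea from chain observers (Germani et al., 2002).

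**Proof.** Increase $\nu$ so that $s_0,s_1>-\nu$. The Blaschke product
$$\theta(s)=\prod_{i=0}^1\frac{s-s_i}{s+s_i+2\nu}$$
satisfies $|\theta|\le1$ and $|1-\theta|\le C/(1+|s|)$ on $\Pi$. For positive integers $n,K$, put
$$m=Kn,\qquad\varphi=1-\theta^n,\qquad\psi=e^{-\mu(s-s_0)L/m}.$$
On $\Pi$, uniformly over the family, $|\varphi|\le Cn/(1+|s|)$ and $|1-\psi|\le C(1+|s|)/m$. We can therefore fix $K$ so that $|\varphi(1-\psi)|\le1/2$ for every $n$. Define
$$\Lambda^\sharp=\sum_{j=0}^m\binom mj\varphi^{m-j}\theta^{nj}\Lambda_{jL/m}.$$
By (16) and the binomial theorem,
$$F^\sharp:=e^{-s\mu L}\Lambda^\sharp\hat v=e^{-\mu s_0L}\big(1-\varphi(1-\psi)\big)^m.$$
Thus $F^\sharp$ is analytic and bounded on $\Pi$, and tends to $e^{-\mu s_0L}>0$ at infinity. It satisfies $|F^\sharp|\ge c\,2^{-m}$, with $c>0$ independent of $n$.

We show that the singular part of $\Lambda^\sharp$ is much smaller than $2^{-m}$. Choose $r>0$, independent of $n$, such that $|\theta|\le2^{-K-1}$ on the circles $|s-s_i|=r$. Require also that the closed discs $|s-s_i|\le2r$ lie inside $\Pi$ and are disjoint or equal. Put $\epsilon_n=2^{-(K+1)n}$. On these circles the $\Lambda_x$ are bounded uniformly in $x$, so
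$$\|\Lambda^\sharp-\varphi^m\Lambda_0\|\le C_r\,m\epsilon_n(1+2\epsilon_n)^{m-1}=o(2^{-m})\qquad(n\to\infty).$$

Let $\mathcal S$ be the sum of the principal parts of the Laurent series of $\Lambda^\sharp$ at the distinct points of $\{s_0,s_1\}$. The term $\varphi^m\Lambda_0$ contributes nothing to $\mathcal S$. Cauchy's formula therefore gives $\|\mathcal S(s)\|=o(2^{-m})$ whenever $|s-s_i|\ge2r$ for both $i$.

Set $\Lambda=\Lambda^\sharp-\mathcal S$, which is analytic near $\Pi$, and $F=e^{-s\mu L}\Lambda\hat v$. By Lemma 2, $F-F^\sharp=o(2^{-m})$ outside the open discs of radius $2r$. This difference is analytic, so the maximum principle gives the same bound inside them.

For large $n$, then, $F$ has no zeros in $\Pi$ for any $\lambda_2$ in the interval. Since $\mathcal S$ vanishes at infinity, $F$ has the same positive limit as $F^\sharp$. Lemma 3(a) completes the proof. ∎

Finite-time convergence for all speeds, which (2) provides when $P'=-V'$, is not available in general, even with distributed measurements.

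**Proposition 8.** *Consider (1) with $\Gamma>0$ fixed, under a law*
$$U(t)=\int(p,v)(x,t-t')\cdot\mathfrak m(dx,dt'),$$
*where $\mathfrak m$ is a finite vector measure on $[0,L]\times[0,T]$ with no mass at $(L,0)$. In any compact interval of $(0,\infty)$, there are only finitely many $\lambda_2$ for which all closed-loop solutions vanish in finite time.*

**Proof.** The characteristic function $\Delta(s,\mu)=\hat v(L,s)-\int e^{-st'}\Phi\cdot d\mathfrak m$ is entire of exponential type in $s$. Finite-time convergence means that it has no zeros, so it is the exponential of an affine function. Lemma 2 and dominated convergence give $e^{-s\mu L}\Delta\to d$ as $s\to+\infty$. Hence $\Delta=d\,e^{s\mu L}$, and in particular
$$\Delta(0,\mu)=\exp\Big(\frac{\mu L}\tau\Big(1-\frac{\Gamma\mu}{1+\lambda_1\mu}\Big)\Big).$$
The left side is entire in $\mu$, while the right side has an essential singularity at $\mu=-1/\lambda_1$. By the identity theorem, the two cannot agree on a set with an accumulation point in $(0,\infty)$. ∎

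## 6 Examples

We take the road of Zhang, Zhong and Yu (2023), with $L=500$ m, $\tau=60$ s and $\lambda_1=10$ m/s. We consider their training range for $\lambda_2$, and a $5\%$ error around their nominal value. Table 1 lists rates certified by (8). These are evaluations of a proved inequality, not simulations.

| Range of $\lambda_2$ (m/s) | No feedback, at most | $N=3$ | $N=11$ | $N=21$ |
|---|---|---|---|---|
| $[5,25]$ | 0.008 | 0.005 | 0.018 | 0.034 |
| $[19,21]$ | 0.016 | 0.043 | 0.29 | 0.59 |

*Table 1: Worst-case decay rates in $\mathrm s^{-1}$. Each entry in the last three columns is guaranteed by one fixed controller.*

The column without feedback comes from (10), which gives a real open-loop eigenvalue near $-1.19/(L/\lambda_1+L/\lambda_2)$. The first row shows that (8) is conservative for few detectors and a wide range.

In the other direction, Theorem 4 with $N=1$ bounds the rate of the PI controller for every tuning, and also that of any higher-order controller using the same detector. With general $N$, it bounds the rate of learned kernels, whatever the size of the network or of the training set.

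## 7 Conclusion

For the linearized ARZ model, the best decay rate of LTI boundary control is proportional to the number of detectors times the number of known bits of the wave speed. With enough detectors, a constant map can replace the operator from wave speed to controller, and this remains true for general $2\times2$ couplings.

The results concern linearized dynamics with a known set point. The limitation does not cover adaptive or time-varying controllers, and the constants in (5) are not optimized. The constructions may have large overshoot and may amplify measurement noise strongly. Finding the optimal rate under a bound on the noise gain remains open.
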